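# Minimax Limits of Inference for Generalized Linear Models with Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that recover hidden confounders from the covariates require the number of covariates $p$ to grow with the sample size $n$. We determine, up to logarithms, how much growth is needed for inference on one coefficient of an $s$-sparse generalized linear model. The observations are independent and identically distributed. The covariates follow a sub-Gaussian approximate factor model with a fixed number of strong factors, and the noise is well conditioned and weakly correlated with its loading-weighted averages. Let $s_w$ be the sparsity of the relevant row of the noise precision matrix. For $p\ge\sqrt n$ and $s\log p=o(\sqrt n)$, the minimax error is
$$
\frac1{\sqrt n}+\min\Big\{\frac{\sqrt{s_w}}{p},\ \Big(\frac{s}{p\sqrt n}\Big)^{1/2}\Big\},
$$
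within a factor of order $(\log p)^{1/4}$. Root-$n$ estimation requires $p\gtrsim\sqrt n\min(\sqrt{s_w},s)$, and an estimator based on convex programs is asymptotically normal once $p\gg\sqrt n\min(\sqrt{s_w},s\sqrt{\log p})$. Root-$n$ estimation can be impossible even when the coefficient is identified to within $o(n^{-1/2})$. If the noise covariance has bounded absolute row sums, the exponent of the rate changes by an amount of order $\sqrt\kappa$, where $\kappa$ is the assumed lower bound on its eigenvalues.

**Keywords:** Approximate factor model; Generalized linear model; Minimax lower bound; Moment matching; Unmeasured confounder.

## 1. Introduction

Debiasing gives root-$n$ confidence intervals for individual coefficients in sparse regression (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). These intervals can fail when an unrecorded variable, such as a batch effect, acts on both the response and the covariates. If it acts on many covariates, it can be estimated by factor analysis and included in the regression.

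Ouyang, Tan and Xu (2023) developed this approach for generalized linear models. Their asymptotic normality theorem assumes
$$
(s\vee s_w)\Big(\frac{\log p}{\sqrt n}+\frac{\sqrt n\log n}{p}\Big)\to0. \tag{1}
$$
Here $s$ is the sparsity of the outcome model, and $s_w$ is the sparsity of the regression of the covariate of interest on the other covariates and the confounders. The first term is familiar from problems without confounding. The second is the cost of estimating the confounders, and demands $p\gg(s\vee s_w)\sqrt n\log n$. It is not clear why sparsity should enter this cost at all.

We study the question in a sub-Gaussian version of their model, for $p\ge\sqrt n$ and $s\log p=o(\sqrt n)$. Up to logarithms, the factor $s\vee s_w$ in the dimension requirement can be replaced by $s\wedge\sqrt{s_w}$, and by nothing smaller. In particular, the restriction on $s_w$ can be dropped entirely. Once it is dropped, $p\gtrsim s\sqrt n$ is necessary for every procedure, in linear, logistic and Poisson regression alike.

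The obstruction comes from an interaction between confounding and sparsity. The distribution of the covariates leaves each loading ambiguous at order $1/p$. This ambiguity can shift $N$ nuisance coefficients by $1/p$ each, and the coefficient of interest by $\sqrt N/p$. For $N\gg s$, sparsity rules out such a shift in the population. In a sample, however, $s$ randomly placed coefficients at the noise level can hide it, provided that $N/p\lesssim s/\sqrt n$ up to a logarithm. Taking $N\approx sp/\sqrt n$ gives the rate in the abstract.

Our main results use a weak-dependence condition implied by the summable-covariance condition of Ouyang et al. (2023). We also treat their condition itself. There an example built on a binary tree gives almost the same lower bound, and we prove that a small loss in the exponent is unavoidable.

Section 2 introduces the model and related work. Section 3 describes the estimator, and Section 4 states the theorems. Section 5 constructs the least favorable examples, and Section 6 discusses what remains open. Proofs are in the appendices.

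## 2. Generalized Linear Models with Hidden Confounding

### 2.1 Problem Setup

We observe $n$ independent copies of $(y,X)$, where $X=(D,Q^\top)^\top\in\mathbb R^p$. Given $X$ and an unobserved $U\in\mathbb R^K$, the response has density $f_t$ with respect to a fixed measure, where
$$
f_t(y)=\exp\{yt-b(t)\},\qquad t=\gamma^\top X+\beta^\top U,\qquad X=W^\top U+E. \tag{2}
$$
The function $b$ and the integer $K\ge1$ are known and fixed. The target is $\theta=\gamma_1$, the coefficient of $D$. Linear, logistic and Poisson regression correspond to $b(t)=t^2/2$, $\log(1+e^t)$ and $e^t$.

Write $\Sigma=\operatorname{Cov}(E)$, and let $e_j$ be the $j$th coordinate vector. Then $\Sigma^{-1}e_1$ is proportional to $(1,-w^\top)^\top$, where $w$ is the coefficient of $Q$ in the least squares regression of $D$ on $(Q,U)$. We use $s_w$ to bound the number of nonzero entries of $\Sigma^{-1}e_1$.

### 2.2 Related Results in Existing Literature

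For factor-augmented regression with finitely many regressors, Bai and Ng (2006) justified inference when $p\gg\sqrt n$. Gonçalves and Perron (2014) found an asymptotic bias when $p\asymp\sqrt n$. Guo, Ćevid and Bühlmann (2022) and Fan, Lou and Yu (2024) treated sparse linear models. Sun, Ma and Xia (2022) allow precision rows with nearly $n$ nonzero entries, and Wang and Shah (2025) allow nonlinear links and weaker factors. Both of these last two papers assume $p\gtrsim n$, where the obstruction studied here disappears.

Earlier lower bounds concern other obstructions. Cai and Guo (2017) and Cai, Guo and Ma (2023) obtained the term $s\log p/n$ without confounding, and Zhu (2019) studied weak factors. Our factors are strong, and $s\log p/n$ is negligible throughout. We know of no earlier lower bound in which the number of covariates needed for root-$n$ inference grows with sparsity.

Several tools are borrowed. The ambiguity in the loadings is a version of Gaussian errors-in-variables nonidentifiability (Reiersøl, 1950). That sparse effects can hide a common shift is known from estimation of an unknown null distribution (Cai and Jin, 2010; Carpentier et al., 2021; Kotekal and Gao, 2024). Our Lemma 2 is a form of that fact, proved by moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). The estimator builds on the approximate inverse of Javanmard and Montanari (2014) and the link-specific weighting of Cai, Guo and Ma (2023). Tessera (2011) showed that bounded row sums need not survive inversion. Polynomial approximation of inverses goes back to Demko, Moss and Smith (1984).

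## 3. Estimation Method

Split the sample into three parts of size $n_0=\lfloor n/3\rfloor$, and let $\mathbb P_n$ denote the average over the part in use. Put
$$
\lambda=\sqrt{\log p/n},\qquad \bar p=\min(p,n).
$$
The method uses $s$ and two sufficiently large constants $C_0,C_1$, which depend only on the constants in Section 4. It does not use $s_w$.

*Estimated Confounders:* On the first part, let $\hat V$ contain the top $K$ orthonormal eigenvectors of $\mathbb P_nXX^\top$. Set $L=\hat V/\sqrt p$, $\hat U=L^\top X$ and $Z=(X^\top,\hat U^\top)^\top$. Partition any $\eta\in\mathbb R^{p+K}$ accordingly as $(\eta_x,\eta_u)$.

*Penalized Estimators:* On the second part, compute
$$
\hat\eta\in\arg\min_\eta\ \mathbb P_n\{b(\eta^\top Z)-y\eta^\top Z\}+C_0\lambda\|\eta_x\|_1.
$$
All remaining steps use the third part. Set $\hat t=\hat\eta^\top Z$ and $\tilde y=\hat t+\{y-b'(\hat t)\}/b''(\hat t)$, and compute
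$$
\tilde\eta\in\arg\min_\eta\ \tfrac12\mathbb P_n(\tilde y-\eta^\top Z)^2+C_0\lambda\|\eta_x\|_1.
$$
This linearization lets us control the error in $\hat U$ through unweighted covariances.

*Debiasing:* With $\hat\Gamma=\mathbb P_nZZ^\top$, let $\hat m$ minimize
$$
\Psi(m)=\frac{\|m\|_1}{\bar p}+s\lambda\|\hat\Gamma m-e_1\|_\infty
\quad\text{subject to}\quad \mathbb P_n(m^\top Z)^4\le C_1,\ \ \|m_x\|_2\le C_1. \tag{3}
$$
The two terms of $\Psi$ account for residual confounding and for regularization bias. Finally, define
$$
\tilde\theta=\tilde\eta_1+\mathbb P_n\{\hat m^\top Z(\tilde y-\tilde\eta^\top Z)\},\qquad
\hat\sigma^2=\mathbb P_n\{(\hat m^\top Z)^2/b''(\hat t)\}.
$$

## 4. Theoretical Results

For a random variable $V$, let $\|V\|_{\psi_2}=\inf\{c>0:\mathbb Ee^{V^2/c^2}\le2\}$. For a vector, take the supremum over unit projections. Fix constants $M\ge4$ and $0<\kappa\le1/(36K)$.

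**Assumption 1.**

(a) $U$ and $E$ are independent and centered, with $\psi_2$ norms at most $M$. Moreover, $\operatorname{Cov}(U)=I_K$ and $\kappa I\preceq\Sigma\preceq MI$.

(b) $\max_j\|We_j\|_2\le M$ and $WW^\top\succeq\kappa pI_K$.

(c) $\max_j\|W\Sigma e_j\|_2\le M^2$.

**Assumption 2.**

(a) The function $b$ is finite on $\mathbb R$, with $b''>0$ and $|b'''|\le Bb''$ for a constant $B$.

(b) $\|\beta\|_2\le M$, $\operatorname{Var}(t)\le M^2$, $\|\gamma\|_0\le s$ and $\|\Sigma^{-1}e_1\|_0\le s_w$.

Assumption 1(c) says that each $E_j$ has covariance $O(1/p)$ with the average $WE/p$. Given (b), it follows from the condition used by Ouyang et al. (2023),
$$
\max_j\sum_k|\Sigma_{jk}|\le M. \tag{4}
$$

For fixed $b$, let $\mathcal P$ be the class of models satisfying Assumptions 1 and 2. Let $\mathcal P_{\rm sum}$ be the subclass satisfying (4). Unless stated otherwise,
$$
n\to\infty,\qquad p\ge\sqrt n,\qquad 1\le s=o(\sqrt n/\log p),\qquad 1\le s_w\le p. \tag{5}
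$$
The choice $s_w=p$ leaves $w$ without any sparsity restriction. Define
$$
N_-=\min\Big\{s_w,\ \frac{sp}{\sqrt{n\log(e+s\sqrt n/p)}}\Big\},\qquad
N_+=\min\Big\{s_w,\ sp\sqrt{\frac{\log p}{n}}\Big\}.
$$
For large $n$, both are within a factor $\sqrt{\log p}$ of $\min(s_w,sp/\sqrt n)$.

**Theorem 1 (Lower bound).** *For every $b$ satisfying Assumption 2(a), there is $c>0$ such that, under (5),*
$$
\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P}
P\Big\{|\hat\theta-\theta|\ge c\Big(\frac1{\sqrt n}+\frac{\sqrt{N_-}}p\Big)\Big\}\ge\frac13.
$$
*In particular, uniform root-$n$ consistency requires $p\gtrsim\sqrt n\min(\sqrt{s_w},s)$.*

Applying the theorem to interval midpoints gives a lower bound of the same order on the worst-case expected length of intervals with uniform coverage $1-\alpha>2/3$.

**Theorem 2 (Upper bound and asymptotic normality).** *Under (5), uniformly over $\mathcal P$,*
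$$
\tilde\theta-\theta=O_P\Big(\frac1{\sqrt n}+\frac{\sqrt{N_+}}p\Big).
$$
*If also $\sqrt n\min(\sqrt{s_w},s\sqrt{\log p})=o(p)$, then, uniformly over $\mathcal P$, $\hat\sigma=O_P(1)$ and*
$$
\sqrt{n_0}\,(\tilde\theta-\theta)/\hat\sigma\to_d N(0,1).
$$
*Both statements remain true with $\sqrt{s_w}$ replaced by any assumed upper bound on $\|\Sigma^{-1}e_1\|_1$.*

Under (4), the constants in the assumptions affect the exponent of the rate.

**Theorem 3 (Summable covariances).** *Under (5), the lower bound of Theorem 1 and the error bound of Theorem 2 hold over $\mathcal P_{\rm sum}$ with the respective rates*
$$
\frac1{\sqrt n}+\frac{N_-^{\,1/2-3\sqrt\kappa}}p
\qquad\text{and}\qquad
\frac1{\sqrt n}+\frac{N_+^{\,1/2-\sqrt{\kappa/(16M)}}}p.
$$

For example, let $s_w=p$ and $s\to\infty$. Root-$n$ estimation over $\mathcal P_{\rm sum}$ is then impossible whenever $\sqrt n\le p\le s^{1-12\sqrt\kappa}\sqrt n$. Thus no fixed power of $s$ below one suffices for all values of the constants.

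**Remark 1 (Identification is not enough).** Apply Theorem 2 with sample size $p^2$. It shows that two models in $\mathcal P$ with the same law of $(y,X)$ have coefficients within $O\{\sqrt s(\log p)^{1/4}/p\}$ of each other. Now take $s=n^{0.4}$ and $p=s_w=n^{0.8}$. Ignoring logarithms, $\theta$ is identified to within $n^{-0.6}$, but the minimax error is $n^{-0.45}$.

**Remark 2 (Fewer covariates).** If $p\to\infty$ and $p<\sqrt n$, Appendix B gives the lower bound $c(p\sqrt n)^{-1/2}$ over $\mathcal P_{\rm sum}$, already for $s=s_w=1$. Hence root-$n$ estimation is impossible when $p=o(\sqrt n)$.

**Remark 3 (Comparison of assumptions).** Our setting differs from that of Ouyang et al. (2023) in three ways.

First, they allow non-identically distributed noise, and for nonlinear links they bound $X$, $U$ and $w^\top Q$ almost surely. Our lower bounds use Gaussian designs with $\|w\|_1$ allowed to grow, and we do not claim them under those almost sure bounds. If $\|w\|_1=O(1)$, Theorem 2 shows that $p\gg\sqrt n$ suffices.

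Second, they define $w$ by a regression weighted by $b''(t)$. The definitions agree for linear models, and our lower bounds hold under either one. For nonlinear links, the $\sqrt{s_w}$ branch of the upper bound uses the unweighted definition.

Third, we bound the smallest eigenvalue of $\Sigma$ rather than that of the Fisher information of $(X,U)$. With strong factors and bounded $b''$, the latter is $O(1/p)$. Indeed, $U-(WW^\top)^{-1}WX$ has covariance of order $1/p$.

## 5. Least Favorable Examples

Call a symmetric matrix $A\in\mathbb R^{d\times d}$ and a vector $a\in\mathbb R^d$ *admissible* if, with $\ell=Aa$,
$$
2\kappa I\preceq A\preceq2I,\qquad \|\ell\|_\infty\le1,\qquad \|A\ell\|_\infty\le2,\qquad \|a\|_1\le4d.
$$

**Proposition 1.** *Assume (5), and let $(A,a)$ be admissible with $d\le\max(1,N_-)$. Then the lower bound of Theorem 1 holds with rate $n^{-1/2}+|a_1|/p$. If the absolute row sums of $A$ are at most $2$, it holds over $\mathcal P_{\rm sum}$.*

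The proof uses a single law for $X$, so unlimited unlabeled data would not help. The pair $A=a=1$ is admissible for $d=1$. The next two examples make $a_1$ large.

**Example 1 (Three layers).** Let $d=2N+1$. Split the coordinates other than the first into two blocks of size $N$, and let $u_1,u_2$ be their indicators divided by $\sqrt N$. Set
$$
A=I-\tfrac12(e_1u_1^\top+u_1e_1^\top+u_1u_2^\top+u_2u_1^\top),\qquad
a=\tfrac{\sqrt N}2(e_1+2u_1+3u_2).
$$
The eigenvalues of $A$ are $1$ and $1\pm2^{-1/2}$. Also $\ell=\sqrt Nu_2$, $A\ell=\sqrt N(u_2-u_1/2)$ and $\|a\|_1\le3N$. The pair is admissible, with $a_1=\sqrt N/2$.

**Example 2 (Binary tree).** Index the coordinates by a complete binary tree of depth $k\ge1$, with the root first, so that $d=2^{k+1}-1$. Put $\epsilon=3\sqrt\kappa\le1/2$ and $\rho=2^{1/2-\epsilon}$.

Let $3A$ have entry $-1$ on each edge and zero on other off-diagonal pairs. Its diagonal entry is $2/\rho$ at the root and $\rho+2/\rho$ elsewhere. Set $a_v=\rho^i$ for a vertex $v$ at height $i$ above the leaves.

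The absolute row sums of $A$ are at most $2$. The vector $Aa$ equals $2/(3\rho)$ at the leaves and vanishes elsewhere. Moreover, $\|a\|_1=\sum_{i=0}^k2^{k-i}\rho^i\le4d$. For each parent $u$ and child $v$, use $2|x_ux_v|\le x_u^2/\sqrt2+\sqrt2x_v^2$. Summing over the edges gives
$$
3\lambda_{\min}(A)\ge\rho+2/\rho-2\sqrt2\ge\sqrt2(\epsilon\log2)^2\ge6\kappa.
$$
The pair is admissible, with $a_1=\rho^k\ge(d/2)^{1/2-3\sqrt\kappa}$.

## 6. Discussion

In the class studied here, sparsity has a real role in the cost of estimating confounders. A dense $w$ amplifies the ambiguity in the loadings, and weak sparse effects prevent the data from resolving it.

Three questions remain. Our necessary and sufficient dimension conditions differ by $\sqrt{\log p}$ in the branch governed by $s$. Theorem 3 determines the order of the correction to the exponent, but not its exact value. Finally, we make no claim that $\tilde\theta$ attains the efficient variance.

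## Appendix A. Preliminaries

Constants $c,C$ depend only on $K,\kappa,M$ and $b$, and $n$ is large. Upper bounds are proved along arbitrary sequences of models, which gives uniformity. "With high probability" means with probability tending to one.

Assumption 2(a) gives, for each $k\ge1$,
$$
\frac{b''(x+u)}{b''(x)}\le e^{B|u|},\qquad
|b'(x)|+b''(x)+\frac1{b''(x)}+\Big(\int|y|^kf_x\Big)^{1/k}\le C_ke^{C|x|}. \tag{A1}
$$
For the moment bound, note that $\log\int e^{uy}f_x=b(x+u)-b(x)\le1$ when $|u|\le ce^{-C|x|}$. By (A1), these quantities have bounded moments of every fixed order when $x$ is random with bounded $\psi_2$ norm.

Let $d_H$ be the $L^2$ distance between square roots of densities. We use $\mathrm{TV}(P^{\otimes n},\tilde P^{\otimes n})\le\sqrt n\,d_H(P,\tilde P)$.

## Appendix B. Proofs of Proposition 1 and Theorem 1

Let $F,F'\sim N(0,1)$ and $G\sim N(0,A)$ be independent, and fix $\beta_0\in(0,1]$. Write $P_{g,\omega}$ for the law of $(F,G,y)$ when $y$ has density $f_t$ with
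$$
t=\beta_0F+g^\top G+\omega F'. \tag{A2}
$$
Put $r=y-b'(\beta_0F)$. Under a second law $\tilde P_g$, let $(F,y)$ be distributed as under $P_{0,0}$, and let $G\mid F,y\sim N(rAg,A)$.

**Lemma 1 (Gaussian approximation).** *If $g^\top Ag+\omega^2\le1$, then $d_H(P_{g,\omega},\tilde P_g)\le C(g^\top Ag+\omega^2)$.*

**Lemma 2 (Hiding a shift).** *Let $\varphi$ be the standard normal law. For every integer $k\ge2$ and $\mu\in\mathbb R$, there are probability measures $\nu_0,\nu_1$ on $[-\sqrt k,\sqrt k]$ with*
$$
\nu_0(\{0\}^c)\vee\nu_1(\{\mu\}^c)\le4\sqrt k|\mu|,\qquad
\chi^2(\nu_1*\varphi\,\|\,\nu_0*\varphi)\le C2^{-k}\mu^2.
$$

### B.1 Factor Models with a Common Covariate Distribution

By (5), $d=o(p)$. Let $q=\lfloor p/(2K)\rfloor$, and construct $X$ as follows:

- The first $d$ coordinates are $X_{1:d}=\ell F+G$.
- The next $q$ coordinates are $F$ plus noise.
- For each $j=2,\dots,K$, another $q$ coordinates are $U_j$ plus noise.
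- The remaining coordinates are noise.

The noise coordinates and $U_2,\dots,U_K$ are independent standard normal variables, independent of $(F,F',G)$.

For $0\le\tau\le1/p$, define
$$
\tilde U=(1-\tau)F+\tau a^\top G+\{\tau(1-\tau)-\tau^2a^\top\ell\}^{1/2}F',\qquad
U_1=\frac{\tilde U}{\sqrt{1-\tau}}.
$$
The square root is real because $0\le a^\top\ell\le4d=o(p)$. Direct calculation gives
$$
\operatorname{Var}(\tilde U)=\operatorname{Cov}(\tilde U,F)=1-\tau,\qquad
\operatorname{Cov}(X_{1:d},\tilde U)=\ell.
$$

Set $W=\operatorname{Cov}(U,X)$ and $E=X-W^\top U$. By joint normality, $E$ is independent of $U$. The loadings of $U_1$ are $\ell/\sqrt{1-\tau}$ on the first block and $\sqrt{1-\tau}$ on the second. Hence
$$
\Sigma=\operatorname{diag}\Big(A-\frac\tau{1-\tau}\ell\ell^\top,\ I_q+\tau\mathbf 1\mathbf 1^\top,\ I\Big).
$$
Since $\tau d=o(1)$ and $\tau q\le1/2$, admissibility gives Assumption 1. It also gives (4) when the absolute row sums of $A$ are at most $2$. The block structure gives $\|\Sigma^{-1}e_1\|_0\le d\le s_w$.

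Given $\gamma\in\mathbb R^d$, padded with zeros, and $h\ge0$, choose
$$
\tilde\beta=\beta_0+h-\gamma^\top\ell,\qquad \tau=h/\tilde\beta,\qquad t=\gamma^\top X_{1:d}+\tilde\beta\tilde U.
$$
Whenever $\tilde\beta>0$ and $\tau\le1/p$, this is a model of the form (2). Its predictor equals (A2), with
$$
g=\gamma+ha,\qquad \omega^2\le\tilde\beta h. \tag{A3}
$$
The observation $(y,X)$ is a randomization of $(F,G,y)$ that does not depend on $(\gamma,h)$. It therefore suffices to compare the laws $P_{g,\omega}$.

The variables $E_j$ for $j>d$ and $U_2,\dots,U_K$ are centered and independent of $(X_{1:d},U_1)$. Thus the $b''(t)$-weighted regression of $D$ on $(Q,U)$ also has at most $d$ nonzero coefficients, as claimed in Remark 3.

### B.2 Two Priors

Take $\beta_0=1$ and a small constant $c_0\in(0,1/2)$. Define
$$
h_0=0,\quad h_1=\frac{c_0}p,\quad
\varsigma^2=\frac1{4n\,\mathbb E_{P_{0,0}}r^2},\quad
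k=\lceil2\log(e+s\sqrt n/p)\rceil,\quad
\mu_j=\frac{h_1a_j}\varsigma.
$$
Then $\varsigma\asymp n^{-1/2}$, $k\le C\log p$, $d\le Csp/\sqrt{nk}$ and $\|a\|_2^2\le d/(2\kappa)^2$.

Under prior $i\in\{0,1\}$, set $g_1=0$. For $j\ge2$, draw $g_j/\varsigma$ independently from the measure $\nu_i$ of Lemma 2 with shift $\mu_j$. Use $h=h_i$ and $\gamma=g-h_ia$. Thus $\theta=0$ under the first prior and $\theta=-h_1a_1$ under the second.

Under either prior, the expected number of $j\ge2$ with $\gamma_j\ne0$ is at most
$$
4\sqrt k\,h_1\|a\|_1/\varsigma\le Cc_0s.
$$
By Markov's inequality, the event $\mathcal E$ that this number is at most $s-1$ has probability at least $1-Cc_0$. On $\mathcal E$, we have $\|\gamma\|_0\le s$ and
$$
\|\gamma\|_1\le s\sqrt k\,\varsigma+h_1\|a\|_1=o(1),\qquad
\|g\|_2^2\le sk\varsigma^2+h_1^2\|a\|_2^2\le\frac{Csk}n=o(n^{-1/2}).
$$
It follows that $\tilde\beta=1+o(1)$, $\tau\le1/p$, $\omega^2\le2c_0/\sqrt n$ and $\operatorname{Var}(t)=1+o(1)$. All models on $\mathcal E$ therefore belong to the required class. Lemma 1 gives, uniformly on $\mathcal E$,
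$$
\mathrm{TV}(P_{g,\omega}^{\otimes n},\tilde P_g^{\otimes n})\le Cc_0+o(1). \tag{A4}
$$

### B.3 Comparison of the Mixtures

Under $\tilde P_g^{\otimes n}$, the law of $(F_i,y_i)_{i\le n}$ does not depend on $g$. Condition on these variables and put $S=\sum_ir_i^2$. If $S=0$, the data carry no information about $g$. Otherwise a sufficient statistic is
$$
S^{-1}A^{-1}\sum_ir_iG_i\sim N(g,A^{-1}/S).
$$
With high probability $S\le2n\mathbb Er^2$, and then $A^{-1}/S\succeq\varsigma^2I$. On this event the experiment is a randomization of one observation from $N(g,\varsigma^2I)$.

In that Gaussian experiment, both unconditioned priors give product mixtures. Since $\sum_j\mu_j^2\le Cc_0^2nd/p^2\le Cc_0^2s\sqrt n/p$, Lemma 2 bounds their $\chi^2$ divergence by
$$
\exp\Big(C2^{-k}\sum_j\mu_j^2\Big)-1\le e^{Cc_0^2}-1.
$$

Now condition both priors on $\mathcal E$ and apply (A4). The resulting mixtures of the observed data are within total variation $Cc_0+o(1)$. For small $c_0$, this is at most $1/3$. Their values of $\theta$ differ by $c_0|a_1|/p$. Under one of them, any estimator therefore errs by at least half this amount with probability at least $1/3$.

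For the term $n^{-1/2}$, take $h=0$ and compare $\gamma=0$ with $\gamma=c_0n^{-1/2}e_1$. The same reduction bounds the total variation by $Cc_0+o(1)$. Taking the larger of the two separations proves Proposition 1.

For Theorem 1, use $d=1$ when $N_-<3$. Otherwise use Example 1 with the largest permitted $d$. To obtain the last assertion, note that
$$
\frac{nN_-}{p^2}=\min\Big\{\frac{ns_w}{p^2},\ \frac{x}{\sqrt{\log(e+x)}}\Big\},\qquad x=\frac{s\sqrt n}p.
$$
This is bounded only if $\min(\sqrt{ns_w}/p,x)$ is bounded. ∎

*Proof of Remark 2.* Take $d=A=a=1$ and $\beta_0^2=p/\sqrt n$. Compare $(\gamma,h)=(0,0)$ with $(-h,h)$, where $h=c_0\beta_0/p$. Both models lie in $\mathcal P_{\rm sum}$. By (A3), both have $g=0$ and $\omega^2\le2c_0/\sqrt n$. Lemma 1 bounds their $n$-sample total variation by $Cc_0$, while $\theta$ differs by $c_0(p\sqrt n)^{-1/2}$. ∎

## Appendix C. Proof of Theorem 2

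Expectations and norms below are conditional on the parts of the sample already used. Define
$$
H=L^\top W^\top,\qquad \varrho(\delta)=\|\delta^\top Z\|_{L^2},\qquad
\eta^\circ=(\gamma,H^{-\top}\beta),\qquad \phi=\beta^\top H^{-1}L^\top E.
$$
Since $\hat U=HU+L^\top E$, we have $(\eta^\circ)^\top Z=t+\phi$.

**Lemma 3 (Estimated confounders).** *With high probability, $\|H\|_{\rm op}$, $\|H^{-1}\|_{\rm op}$, $\max_j\|Z_j\|_{\psi_2}$ and $\sqrt p\|\phi\|_{\psi_2}$ are at most $C$, and for all $\delta$,*
$$
\|\delta^\top Z\|_{\psi_2}\le C\varrho(\delta),\quad
\|\delta\|_1\le C\{\|\delta_x\|_1+\varrho(\delta)\},\quad
\|\delta_x\|_2\le C\Big\{\varrho(\delta)+\frac{\|\delta_x\|_1}{\sqrt p}\Big\}. \tag{A5}
$$
*Moreover, $\max_j\|L^\top\Sigma e_j\|_2$, $\|L^\top\Sigma L\|_{\rm op}$ and $\|\mathbb E\phi Z\|_\infty$ are $O_P(1/\bar p)$.*

**Lemma 4 (Concentration).** *If $(\xi_i,Z_i)$ are conditionally independent copies of $(\xi,Z)$ with $\mathbb E\xi^8\le C$, then $\|(\mathbb P_n-\mathbb E)\xi Z\|_\infty\le C\lambda$ with high probability.*

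**Lemma 5 (Penalized estimation).** *Let $\bar b$ be $b$ or $x^2/2$. Suppose that a response $\bar y$ has residual $\xi=\bar y-\bar b'\{(\eta^\circ)^\top Z\}$ satisfying*
$$
\mathbb E\xi^8\le C,\qquad |\mathbb E\xi\,\delta^\top Z|\le\lambda\|\delta\|_1+\Delta\varrho(\delta)\quad\text{for all }\delta,
$$
*where $\Delta\le Cn^{-1/4}$. With high probability, $\mathbb P_n\{\bar b(\eta^\top Z)-\bar y\eta^\top Z\}+C_0\lambda\|\eta_x\|_1$ has a minimizer, and every minimizer $\eta^\circ+\delta$ satisfies*
$$
\varrho(\delta)^2+\lambda\|\delta\|_1\le C(s\lambda^2+\Delta^2).
$$

**Lemma 6 (Approximate inverse).** *For every $z\in\mathbb R^p$, there is $v$ with $\|v\|_2\le\|z\|_2/\kappa$ and*
$$
\|v\|_1/\bar p+s\lambda\|\Sigma v-z\|_\infty\le C\|z\|_2\sqrt{s\lambda/\bar p}.
$$

### C.1 The Penalized Estimators

Put $\zeta=s\lambda^2+1/p\le2n^{-1/2}$. By (A1), $\|b'(t)-b'(t+\phi)\|_{L^2}\le Cp^{-1/2}$. Lemma 5 applies to $\hat\eta$ with $\Delta=Cp^{-1/2}$. Together with (A5), it gives $\|\hat t-t\|_{\psi_2}^2\le C\zeta$ with high probability.

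Taylor's formula yields
$$
\tilde y-(\eta^\circ)^\top Z=\xi_0+\xi_1-\phi,\qquad
\xi_0=\frac{y-b'(t)}{b''(\hat t)},\qquad
|\xi_1|\le B(t-\hat t)^2e^{B|t-\hat t|}.
$$
Here $\mathbb E(\xi_0\mid X,U)=0$, $\|\xi_0\|_{L^8}\le C$ and $\|\xi_1\|_{L^8}\le C\zeta$. Also $\|\mathbb E\phi Z\|_\infty=o_P(\lambda)$. A second application of Lemma 5, with $\Delta=C\zeta$, gives
$$
\|\tilde\eta-\eta^\circ\|_1\le Cs\lambda\quad\text{with high probability}. \tag{A6}
$$

### C.2 The Debiasing Program

Define
$$
\mathcal B=\min_{\|v\|_2\le3/\kappa}\big\{\|v\|_1/\bar p+s\lambda\|\Sigma v-e_1\|_\infty\big\}.
$$
For a minimizer $v$, let $m=(v,-H^{-\top}Wv)$. Then $\|m_u\|_2\le C\min(\|v\|_1,\sqrt p)$, and $m^\top Z=(v+Lm_u)^\top E$ has bounded $\psi_2$ norm. Hence $m$ is feasible in (3) with high probability.

With $\Gamma=\mathbb EZZ^\top$,
$$
\Gamma m=(\Sigma v+\Sigma Lm_u,\ L^\top\Sigma v+L^\top\Sigma Lm_u).
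$$
Lemmas 3 and 4 therefore give
$$
\|\hat\Gamma m-e_1\|_\infty\le\|\Sigma v-e_1\|_\infty+O_P(\|v\|_1/\bar p+\lambda).
$$
Since $s\lambda\to0$,
$$
\hat\Psi:=\Psi(\hat m)=O_P(\mathcal B+s\lambda^2). \tag{A7}
$$

### C.3 The Error Bound

The estimator satisfies
$$
\tilde\theta-\theta=(e_1-\hat\Gamma\hat m)^\top(\tilde\eta-\eta^\circ)+\mathbb P_n\{\hat m^\top Z(\xi_0+\xi_1-\phi)\}.
$$
The first term is $O_P(\hat\Psi)$ by (A6). The term containing $\xi_1$ is $O_P(\zeta)$ by Cauchy–Schwarz and the constraint in (3).

For the term containing $\phi$, put $z=(\mathbb P_n-\mathbb E)\phi Z$. Then $\mathbb Ez_j^4\le C(np)^{-2}$ for each $j$. Because $(np)^{-1/2}\le1/\bar p$, both $\hat m^\top\mathbb E\phi Z$ and $\hat m_u^\top z_u$ are $O_P(\hat\Psi)$. Hölder's inequality gives
$$
|\hat m_x^\top z_x|\le\|z_x\|_4\|\hat m_x\|_1^{1/2}\|\hat m_x\|_2^{1/2}=O_P(n^{-1/4}\hat\Psi^{1/2}).
$$
Consequently,
$$
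\tilde\theta-\theta=\mathbb P_n(\hat m^\top Z\xi_0)+O_P(\hat\Psi+n^{-1/4}\hat\Psi^{1/2}+\zeta). \tag{A8}
$$

The vector $\hat m$ does not depend on the responses. Given the covariates and confounders in the third part, the leading term is an average of independent centered variables. Its variance is $\sigma_n^2/n_0$, where Cauchy–Schwarz and (A1) give
$$
\sigma_n^2=\mathbb P_n\{(\hat m^\top Z)^2b''(t)/b''(\hat t)^2\}=O_P(1).
$$
Thus $\tilde\theta-\theta=O_P(n^{-1/2}+\mathcal B)$.

Taking $v=\Sigma^{-1}e_1$, or applying Lemma 6 to $e_1$, gives
$$
\mathcal B\le C\min\big\{\|\Sigma^{-1}e_1\|_1/\bar p,\ \sqrt{s\lambda/\bar p}\big\},\qquad
\|\Sigma^{-1}e_1\|_1\le\sqrt{s_w}/\kappa.
$$
For $p\le n$, this is at most $C\sqrt{N_+}/p$. For $p>n$, it is $o(n^{-1/2})$. This proves the error bound, including its $\ell_1$ version.

### C.4 Asymptotic Normality

Under the additional condition, in either version, $\mathcal B+\zeta=o(n^{-1/2})$. The remainder in (A8) is then $o_P(n^{-1/2})$. Also $\|\hat\Gamma\hat m-e_1\|_\infty\le\hat\Psi/(s\lambda)=o_P(1)$. Therefore
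$$
1+o_P(1)=\{\mathbb P_n(D\,\hat m^\top Z)\}^2\le\sigma_n^2\,\mathbb P_n\{D^2b''(\hat t)^2/b''(t)\},
$$
which shows that $\sigma_n^{-1}=O_P(1)$.

Hölder's inequality, (3) and (A1) give
$$
\mathbb P_n\{|\hat m^\top Z|^3\,\mathbb E(|\xi_0|^3\mid X,U)\}=O_P(1).
$$
Lyapunov's theorem applies conditionally. Finally, $|b''(t)/b''(\hat t)-1|\le e^{B|t-\hat t|}-1$, so Cauchy–Schwarz yields $\hat\sigma^2-\sigma_n^2=o_P(1)$. ∎

## Appendix D. Proof of Theorem 3

For the lower bound, apply Proposition 1 with the largest permitted tree in Example 2, or with $d=1$ if $N_-<3$.

For the upper bound, Appendix C shows that it suffices to bound $\mathcal B$ when $p\le n$. Let $T_k$ be the Chebyshev polynomial of degree $k$, and define
$$
z(x)=\frac{M+\kappa-2x}{M-\kappa},\qquad
r_k(x)=\frac{T_k(z(x))}{T_k(z(0))},\qquad
q_k(x)=\frac{1-r_k(x)}x.
$$
On $[\kappa,M]$, we have $|r_k|\le\epsilon_k:=\min(1,2e^{-2k\sqrt{\kappa/M}})$.

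The norm $\|\sum_jc_jx^j\|_*=\sum_j|c_j|M^j$ is submultiplicative, and $\|z\|_*\le3.1$. The Chebyshev recurrence gives $\|T_k\circ z\|_*\le7^k$. Since $T_k(z(0))\ge1$, condition (4) implies $\|q_k(\Sigma)e_1\|_1\le7^k$. Also $\|q_k(\Sigma)e_1\|_2\le2/\kappa$.

We use two candidates in the definition of $\mathcal B$. The first is
$$
\Sigma^{-1}e_1=q_k(\Sigma)e_1+\Sigma^{-1}r_k(\Sigma)e_1.
$$
Summing over its support bounds its $\ell_1$ norm by $7^k+\sqrt{s_w}\,\epsilon_k/\kappa$. The second is $q_k(\Sigma)e_1+v$, where Lemma 6 supplies $v$ for the vector $r_k(\Sigma)e_1$. Together they give
$$
\mathcal B\le C(7^k+\epsilon_k\sqrt{N_+})/p.
$$
Choose $k=\lceil(\log N_+)/8\rceil$. Then $7^k\le CN_+^{1/4}$ and $\epsilon_k\le2N_+^{-\sqrt{\kappa/(16M)}}$, which proves the claim. ∎

## Appendix E. Proofs of Lemmas

### E.1 Proof of Lemma 1

For a smooth path of positive densities $m_u$, we have $\partial_u^2\sqrt{m_u}=J_u\sqrt{m_u}$, where
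$$
J_u=\frac{\ddot m_u}{2m_u}-\frac14\Big(\frac{\dot m_u}{m_u}\Big)^2.
$$
Taylor's formula and Minkowski's inequality give
$$
\Big\|\sqrt{m_u}-\sqrt{m_0}-\frac{u\dot m_0}{2\sqrt{m_0}}\Big\|_{L^2}
\le u^2\sup_{|v|\le|u|}\Big(\int J_v^2m_v\Big)^{1/2}. \tag{A9}
$$

First take $m_u=(f_{x+u}+f_{x-u})/2$. Here $\dot m_0=0$ and $|J_u|\le C(1+y^2)e^{C(|x|+|u|)}$. By (A1) and (A9),
$$
d_H(m_u,f_x)\le Cu^2e^{C(|x|+|u|)}.
$$
Substitute $x=\beta_0F+g^\top G$ and $u=\omega F'$. Symmetry of $F'$ and convexity of $d_H^2$ give $d_H(P_{g,\omega},P_{g,0})\le C\omega^2$.

Next suppose that $\sigma^2=g^\top Ag>0$, and set $V=g^\top G/\sigma$. Relative to $P_{0,0}$, the laws $P_{ug/\sigma,0}$ and $\tilde P_{ug/\sigma}$ have densities
$$
\exp\{yuV-b(\beta_0F+uV)+b(\beta_0F)\}\qquad\text{and}\qquad \exp(urV-u^2r^2/2).
$$
Both equal $1$ and have derivative $rV$ at $u=0$.

For $|u|\le1$, the first path has $|J_u|\le CV^2(1+y^2)e^{C(|F|+|V|)}$. The second has $J_u=r^2\{(V-ur)^2/4-1/2\}$, and under its own law $V-ur$ is standard normal and independent of $r$. By (A1), $\int J_u^2m_u\le C$ for both paths. Applying (A9) twice gives $d_H(P_{g,0},\tilde P_g)\le C\sigma^2$. ∎

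### E.2 Proof of Lemma 2

Put $R=\sqrt k/4$. If $|\mu|>R/2$, then $4\sqrt k|\mu|\ge1$, and we take $\nu_0=\nu_1=\delta_0$.

Otherwise, let $P$ be a polynomial of degree at most $k$. Bernstein's inequality $|P'(x)|\le k(R^2-x^2)^{-1/2}\sup_{[-R,R]}|P|$ gives
$$
|P(\mu)-P(0)|\le\frac{2k|\mu|}R\sup_{[-R,R]}|P|.
$$
By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\rho$ on $[-R,R]$ of total variation at most $2k|\mu|/R$. Taking $P=1$ shows that its positive and negative parts have the same mass $\pi\le4\sqrt k|\mu|$. Set
$$
\nu_0=\frac{\delta_0+\rho_+}{1+\pi},\qquad \nu_1=\frac{\delta_\mu+\rho_-}{1+\pi}.
$$
These measures satisfy the first assertion.

The moments $m_j$ of $\delta_\mu-\delta_0-\rho$ vanish for $j\le k$. For $j>k$, they satisfy $|m_j|\le(1+2k)|\mu|R^{j-1}$. Since $\nu_0*\varphi\ge\varphi/(1+\pi)$, the Hermite expansion gives
$$
\chi^2\le\sum_{j>k}\frac{m_j^2}{j!}
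\le\frac{(1+2k)^2\mu^2}{R^2}\sum_{j>k}(e/16)^j\le C2^{-k}\mu^2.\qquad∎
$$

### E.3 Proof of Lemma 3

Let $\hat S=\mathbb P_nXX^\top$. Entrywise variance bounds give
$$
\|\hat S-W^\top W\|_{\rm op}\le\|\hat S-\mathbb E\hat S\|_F+M=O_P(p/\sqrt n).
$$
By Weyl's inequality, the diagonal matrix $\hat\Lambda$ of the top $K$ eigenvalues is at least $\kappa pI/2$ with high probability. Let $\Pi$ project onto the row space of $W$. The identity
$$
(I-\Pi)\hat V\hat\Lambda=(I-\Pi)(\hat S-W^\top W)\hat V
$$
gives $\|(I-\Pi)\hat V\|_{\rm op}=O_P(n^{-1/2})$. Hence the singular values of $H$ lie in $[\sqrt\kappa/2,M]$ with high probability. The bounds on $Z_j$ and $\phi$ follow.

Next,
$$
L=W^\top(WW^\top)^{-1}H^\top+(I-\Pi)L.
$$
Assumption 1(c) gives $\max_j\|L^\top\Sigma e_j\|_2\le C/p+O_P\{(np)^{-1/2}\}$. Also $\|L^\top\Sigma L\|_{\rm op}\le M/p$. These bounds control $\mathbb E\phi Z$, because $U$ and $E$ are uncorrelated.

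Finally,
$$
\delta^\top Z=(\delta_x+L\delta_u)^\top E+(W\delta_x+H^\top\delta_u)^\top U.
$$
Both coefficient vectors have Euclidean norm at most $C\varrho(\delta)$. This proves the first inequality in (A5). The other two follow from $\|W\delta_x\|_2\le M\|\delta_x\|_1$ and $\|L\|_{\rm op}=p^{-1/2}$. ∎

### E.4 Proof of Lemma 4

We use the following form of Kuchibhotla and Chakrabortty (2022, Theorem 3.1). A sum of $n$ independent centered variables with bounded $\psi_{1/2}$ norm exceeds $C(\sqrt{nx}+x^2)$ in absolute value with probability at most $2e^{-x}$.

Take $x=2\log p$. Since $\log p=o(\sqrt n)$, a union bound gives $\max_j\mathbb P_nZ_j^4\le C$ with high probability. Chebyshev's inequality gives $\mathbb P_n\xi^4\le C$ with high probability. On these events, $\max_j\mathbb P_n\xi^2Z_j^2\le C$.

Let $\varepsilon_i$ be independent random signs. Conditional on the data, Hoeffding's inequality and a union bound give $\|\mathbb P_n\varepsilon\xi Z\|_\infty\le C\lambda$ with high probability. Each coordinate of $(\mathbb P_n-\mathbb E)\xi Z$ has variance $O(1/n)=o(\lambda^2)$. Symmetrization for probabilities (van der Vaart and Wellner, 1996, Lemma 2.3.7) therefore gives
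$$
P\{\|(\mathbb P_n-\mathbb E)\xi Z\|_\infty>4C\lambda\}\le4P\{\|\mathbb P_n\varepsilon\xi Z\|_\infty>C\lambda\}\to0.\qquad∎
$$

### E.5 Proof of Lemma 5

Put $R=s\lambda^2+\Delta^2=O(n^{-1/2})$ and $\Phi(\delta)=\varrho(\delta)^2+\lambda\|\delta_x\|_1$. Consider the convex set $\mathcal D=\{\Phi\le C_2R\}$, with $C_2$ to be chosen. By (A5) and $R\ge\lambda^2$, this set is compact and $\sup_{\mathcal D}\|\delta\|_1=O(R/\lambda)$.

Let $x=(\eta^\circ)^\top Z$, and define
$$
g_\delta=\mathbf 1\{|x|\le C_3\}\,\min\{(\delta^\top Z)^2,n^{-1/4}\}.
$$
Convexity and the positivity of $\bar b''$ on compact intervals give
$$
\bar b(x+\delta^\top Z)-\bar b(x)-\bar b'(x)\delta^\top Z\ge cg_\delta.
$$
For a large $C_3$ that does not depend on $C_2$, Cauchy–Schwarz and (A5) give, on $\mathcal D$,
$$
\mathbb Eg_\delta\ge\varrho(\delta)^2\Big[1-C\{P(|x|>C_3)+n^{1/4}\varrho(\delta)^2\}^{1/2}\Big]\ge\varrho(\delta)^2/2.
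$$
The truncated square is $2n^{-1/8}$-Lipschitz. Symmetrization and contraction therefore yield
$$
\mathbb E\sup_{\mathcal D}|(\mathbb P_n-\mathbb E)g_\delta|\le Cn^{-1/8}\lambda\sup_{\mathcal D}\|\delta\|_1=o(R).
$$

By Lemma 4, with high probability the objective at $\eta^\circ+\delta$ exceeds its value at $\eta^\circ$ by at least
$$
c\varrho(\delta)^2-R-C\lambda\|\delta\|_1-\Delta\varrho(\delta)+C_0\lambda(\|\delta_x\|_1-2\sqrt s\|\delta_x\|_2),
$$
simultaneously for $\delta\in\mathcal D$. Apply (A5), use $s=o(p)$, and take $C_0$ large. The display is then at least $c'\Phi(\delta)-C'R$, where $c'$ and $C'$ do not depend on $C_2$.

For $C_2>C'/c'$, this is positive on the boundary of $\mathcal D$. By convexity, minimizers exist and all have $\delta\in\mathcal D$. The conclusion follows from (A5). ∎

### E.6 Proof of Lemma 6

Assume $z\ne0$, and let $v$ minimize $v^\top\Sigma v/2-z^\top v+u\|v\|_1$. The optimality conditions give
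$$
\|\Sigma v-z\|_\infty\le u,\qquad v^\top\Sigma v+u\|v\|_1=z^\top v.
$$
Hence $\|v\|_2\le\|z\|_2/\kappa$ and $\|v\|_1\le\|z\|_2^2/(\kappa u)$. Take $u=\|z\|_2/\sqrt{s\lambda\bar p}$. ∎
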